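\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf On the Exact Expressivity of Height in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linking the neurons of a layer gives a ReLU network a third dimension, height.
Fan, Li, Xiong, and Zeng proved that a network of width $W$, depth $K$, and height $H$, linked head to tail, has at most $((2^H-1)W+1)^K$ linear pieces.
We show that the true maximum is $\big(\binom{H+1}{2}W+1\big)^K$ at every depth, apart from six small pairs $(W,H)$, for which we prove that it is smaller once $K\ge2$.
More generally, when each neuron is fed by the $r$ neurons below it and $W\lceil H/(r+1)\rceil\ge3$, the maximum is exactly $(\beta_r(H)W+1)^K$.
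Here $\beta_r(H)$ counts the nonempty subsets of $\{1,\dots,H\}$ whose consecutive elements differ by at most $r$.
Thus the gain from height is quadratic for $r=1$ and follows the Fibonacci numbers for $r=2$, and the earlier bound is reached only when $r\ge H-1$.
Fixed link weights attain all these maxima.
We also find the number of linear regions for $n\le W$ inputs up to a factor $(2e)^{nK}$, and we show that the best error of head-to-tail networks on $x^2$ is $(\Theta(WH^2))^{-2K}$.
\end{abstract}

\noindent\textbf{Impact Statement.}
Intra-layer links cost little, and earlier bounds left room for even the sparsest of them to give an exponential gain.
This work computes the gain exactly.
It shows that a second link per neuron is what turns a polynomial gain into an exponential one, and that the link weights need not be trained to obtain it.

\section{Introduction}

The number of linear pieces is a standard measure of what a ReLU architecture can express.
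For ordinary (2D) networks with one input it is well understood: width $W\ge3$ and depth $K$ give exactly $(W+1)^K$ pieces \cite{chen,serra}.
Fan, Li, Xiong, and Zeng \cite{fan} introduced 3D networks, in which each layer is arranged in $H$ floors and lower floors feed higher ones.
How many pieces does this third dimension add?

The main theorem of \cite{fan} (Theorem~7 there) treats head-to-tail links, where each neuron subtracts the output of the neuron directly below it.
It bounds the number of pieces by $((2^H-1)W+1)^K$.
Tightness is addressed for $H=K=2$.
For greater heights, the constructions in \cite{fan} give $\binom{H+1}{2}+1$ pieces when $W=K=1$, and $9^K$ pieces when $(W,H)=(1,4)$.
The upper and lower bounds are therefore exponentially far apart in $H$.

We close this gap, and we do so for links of every range $r$.
The quantity that matters is the number $B$ of directed paths formed by the links of a layer.
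A layer multiplies the number of pieces by at most $B+1$.
The harder direction is to achieve this factor in all layers at once.
For that, a single affine combination of the $WH$ outputs of a layer has to cross zero on every one of $B+1$ pieces, although $B$ can be exponentially larger than the number of parameters.
We construct such a combination.
Table~\ref{tab} lists the resulting values.

\begin{table}[h]
\centering
\caption{Exact maximum number of pieces at width $W\ge3$, depth $K$, and height $H$. The previous upper bound for the third row was the expression in the last row \cite{fan}. Here $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|l}
\hline
A neuron is fed by & \#Pieces & Reference\\
\hline
no neuron of its layer (2D) & $(HW+1)^K$ & \cite{chen,serra}\\
all neurons below it, with weight $-1$ & $((2H-1)W+1)^K$ & Proposition~\ref{prop:equal}\\
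the neuron below it ($r=1$) & $\big(\binom{H+1}{2}W+1\big)^K$ & Theorem~\ref{thm:main}\\
the two neurons below it ($r=2$) & $((\mathrm{Fib}_{H+4}-H-3)W+1)^K$ & Theorem~\ref{thm:main}\\
all neurons below it ($r\ge H-1$) & $((2^H-1)W+1)^K$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

This paper makes three contributions.
\begin{enumerate}
\item We determine the maximum number of pieces for every link range, height, and depth, provided that $W\lceil H/(r+1)\rceil\ge3$. This includes width one as soon as $H\ge2r+3$.
\item For head-to-tail networks, we characterize exactly which sequences of widths and heights attain the formula.
\item We deduce bounds for multivariate inputs and the approximation rate of head-to-tail networks for squaring. Both are sharp up to a constant factor per layer and input dimension.
\end{enumerate}

\section{Related Work}

\textbf{Pieces from width and depth.}
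Composing maps that fold the input produces exponentially many pieces \cite{montufar14,telgarsky}, and counting hyperplane cells layer by layer gives product upper bounds \cite{montufar17}.
We use both ideas.
Chen \cite{chen} proved that the univariate bound $\prod_k(W_k+1)$ is attained when the last hidden layer has at least two neurons and the others at least three; see also \cite{serra}.
This is the case $H=1$ of Theorem~\ref{thm:main}(a,b).
Upper bounds for networks with skip connections appear in \cite{xie}.
Fibonacci numbers also occur in \cite{chatz}, as lower bounds on the oscillations of iterated maps with a point of period three.

\textbf{Pieces from height.}
The closest work is \cite{fan}.
Our placement of the zeros of successive floors follows its Proposition~13, which constructs $\binom{H+1}{2}+1$ pieces with one column.
The proof there calls this number a bound, and an upper bound of this form for single head-to-tail columns may have been stated in an early draft of that work.
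We claim no priority for that special case of Theorem~\ref{thm:main}(a).
Our construction also uses a principle familiar from threshold-linear networks \cite{curto}: under strong inhibition, the active neurons are described by the combinatorics of the link graph.

\textbf{Approximation rates.}
Yarotsky \cite{yarotsky} approximated $x^2$ by sums of sawtooth functions, and \cite{lu} gives a version for arbitrary width.
Piece counts yield error lower bounds for curved targets \cite{yarotsky,safran}.
Rates exponential in the height are obtained in \cite{fan} for polynomials, and Li, Fan, and Zeng \cite{li} extend the method to analytic and $L^p$ functions.
Their sawtooth construction feeds each floor from all lower floors.
We show that links of bounded range cannot match its rate.
Our construction for range one uses the max-min strings of Hanin and Sellke \cite{hanin}.

\section{Notation and Definition}

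\noindent\textbf{Notation 1} (3D networks).
Let $\sigma(t)=\max(t,0)$.
A layer of \emph{shape} $(W,H,r)$, where $W,H,r\ge1$, has $W$ columns of $H$ neurons each.
We number its $N=WH$ neurons column by column, from bottom to top.
We write $u\to v$, and call $u$ a parent of $v$, if the two lie in the same column and $1\le v-u\le r$.
The layer computes
\[
z_v=g_v+\sum_{u\to v}\gamma_{uv}f_u,\qquad f_v=\sigma(z_v),
\]
where each $g_v$ is an arbitrary affine function of the layer's input.
Neuron $v$ is \emph{active} where $z_v>0$.
A \emph{readout} is a function $c_0+\sum_vc_vf_v$.
A network of depth $K$ is a sequence of $K$ layers, each taking all outputs of the previous one as input, followed by a readout.

\begin{definition}[Link weights]
The links are \emph{$\eta$-geometric} if $\gamma_{uv}=-\eta^{\,v-u-1}$.
For $r=1$ this means that every link has weight $-1$, and we call the layer \emph{head-to-tail}.
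This is the topology of \cite[Theorem~7]{fan}.
\end{definition}

\begin{definition}[Paths]
A \emph{path} is a sequence $P=(v_1,\dots,v_m)$ with $m\ge1$ and $v_1\to\dots\to v_m$.
A column contains $\beta_r(H)$ paths, and a layer contains $B=W\beta_r(H)$.
\end{definition}

The number $p_h$ of paths of a column that end on floor $h$ satisfies $p_h=1+p_{h-1}+\dots+p_{h-r}$, with $p_h=0$ for $h\le0$.
Summing over $h$ gives
\[
\beta_1(H)=\tbinom{H+1}{2},\qquad \beta_2(H)=\mathrm{Fib}_{H+4}-H-3 .
\]
Also $\beta_r(H)\le2^H-1$, with equality exactly when $r\ge H-1$.
For fixed $r\ge2$, the positive sequence $p_h+1/(r-1)$ obeys the homogeneous recurrence.
Hence $\beta_r(H)=\Theta(\lambda_r^H)$, where $\lambda_r\in(1,2)$ solves $\lambda^{-1}+\dots+\lambda^{-r}=1$.

\begin{definition}[Groups and heads]
Let $\nu(u)\le N+1$ be the first index after $u$ that $u$ does not feed, so that
\begin{equation}\label{eq:nu}
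u\to v\iff u<v<\nu(u).
\end{equation}
Put $T(N+1)=\emptyset$ and $T(v)=\{v\}\cup T(\nu(v))$ for $v\le N$.
The elements $a_1<\dots<a_\alpha$ of $T(1)$ are the \emph{heads}, and $a_{\alpha+1}=N+1$.
The \emph{groups} are $G_j=\{a_j,\dots,a_{j+1}-1\}$.
A head feeds exactly the other members of its group.
The number of groups is
\[
\alpha=W\lceil H/(r+1)\rceil .
\]
\end{definition}

\noindent\textbf{Notation 2} (pieces and sign changes).
All piecewise linear (PWL) functions are continuous.
The \emph{pieces} of a univariate PWL function $F$ are the maximal intervals on which it is affine, and its \emph{breakpoints} separate them.
In several variables, \emph{linear regions} are maximal connected open sets on which the function is affine.
We say that $F$ \emph{has $s$ sign changes} if there are $t_0<\dots<t_s$ with $F(t_{i-1})F(t_i)<0$ for all $i$.
Sign changes on intervals with disjoint interiors add up.

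\section{Mechanism of Height}

We first describe informally why paths are the right objects to count.

$\bullet$ An inactive neuron passes nothing upward.
Start at a neuron and step repeatedly to its highest active parent.
The path traced in this way meets every neuron that contributes to the starting one.
So each path accounts for one affine formula, and hence for at most one new breakpoint.

$\bullet$ When the links are strongly negative and decay geometrically, a very small output acts as a pointer.
Its order of magnitude decides how many of the following neurons are switched off and which one is left barely active.
That neuron then points to the next.
Every path is realized in this way on a short interval of inputs.

$\bullet$ On that interval, the last neuron of the path sweeps through almost its whole range, while the other neurons of the path have negligible outputs.
The readout therefore sees only the two ends of the path.
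This reduces $B$ crossing conditions to $\mathcal O(N^2)$ inequalities, and those can be solved.

\section{Paths Determine the Number of Pieces}

\begin{theorem}[Exact number of pieces]\label{thm:main}
Consider $\mathbb R\to\mathbb R$ networks whose $k$-th layer has shape $(W_k,H_k,r_k)$, $1\le k\le K$.
Put $B_k=W_k\beta_{r_k}(H_k)$ and $\alpha_k=W_k\lceil H_k/(r_k+1)\rceil$.
\begin{enumerate}
\item[(a)] For all weights, including arbitrary link weights, there are at most $\prod_{k=1}^K(B_k+1)$ pieces.
\item[(b)] Suppose that $K=1$, or that $\alpha_1,\dots,\alpha_{K-1}\ge3$ and $\alpha_K\ge2$. Then for every sufficiently small $\eta>0$, some network with $\eta$-geometric links has exactly $\prod_{k=1}^K(B_k+1)$ pieces.
\item[(c)] For arbitrary shapes and every sufficiently small $\eta>0$, some network with $\eta$-geometric links has at least $\prod_{k=1}^KB_k$ pieces.
\item[(d)] For head-to-tail networks, the condition in (b) is also necessary for attaining the bound.
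\end{enumerate}
\end{theorem}

For uniform head-to-tail networks with $K\ge2$, the maximum is thus $\big(\binom{H+1}{2}W+1\big)^K$ if and only if
\[
(W,H)\notin\{(1,1),(1,2),(1,3),(1,4),(2,1),(2,2)\}.
\]
For example, width $1$ and height $10$ give exactly $56^K$ pieces, where the earlier bound was $1024^K$.
For the exceptional pair $(1,4)$, part (c) raises the lower bound from $9^K$ to $10^K$.

\subsection{Upper Bound Estimation}

\begin{lemma}[One affine function per path]\label{lem:trace}
Let the $g_v$ of a layer be affine functions on $\mathbb R^n$.
There are affine functions $\ell_P$, one for each path, with $\ell_{(v)}=g_v$ and the following properties.
\begin{enumerate}
\item[(i)] For every $x$ and $v$, we have $z_v(x)=\ell_P(x)$ for some path $P$ ending at $v$.
\item[(ii)] All $f_v$ are affine on each open cell cut out by the zero sets of the nonconstant $\ell_P$.
\end{enumerate}
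\end{lemma}

\begin{proof}
Define recursively
\[
\ell_{(v_1,\dots,v_m)}=g_{v_m}+\sum_{i<m,\ v_i\to v_m}\gamma_{v_iv_m}\,\ell_{(v_1,\dots,v_i)}.
\]
Fix $x$ and $v$.
Starting at $v$, move to the largest active parent for as long as one exists.
In increasing order, the visited neurons form a path $P=(v_1,\dots,v_m)$ ending at $v$, which we call the trace of $v$.

We claim that every active parent of $v_i$ belongs to $\{v_1,\dots,v_{i-1}\}$.
The neuron $v_1$ has no active parent.
Let $i\ge2$ and let $u\ne v_{i-1}$ be an active parent of $v_i$.
Then $u<v_{i-1}<v_i<\nu(u)$, so $u\to v_{i-1}$ by \eqref{eq:nu}, and the claim follows by induction.
Since $v_1,\dots,v_{m-1}$ are active, a second induction gives $z_{v_i}(x)=\ell_{(v_1,\dots,v_i)}(x)$.
This proves (i).

For (ii), suppose that each neuron before $v$ is active everywhere or nowhere on a given cell.
Then the trace $P$ of $v$ is the same throughout the cell, so $z_v=\ell_P$ there.
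As $\ell_P$ has constant sign on the cell, $v$ is also active everywhere or nowhere, and $f_v$ is affine.
Induction on $v$ finishes the proof.
\end{proof}

\begin{theorem}[Upper bound in every input dimension]\label{thm:upper}
An $\mathbb R^n\to\mathbb R$ network with the shapes of Theorem~\ref{thm:main} has at most $\prod_{k=1}^K\sum_{j=0}^n\binom{B_k}{j}$ linear regions.
\end{theorem}

\begin{proof}
An arrangement of at most $B$ hyperplanes in $\mathbb R^n$ has at most $\sum_{j\le n}\binom Bj$ cells \cite{zaslavsky}.
On a convex cell where the first $k-1$ layers are affine, the $g_v$ of layer $k$ are affine.
By Lemma~\ref{lem:trace}, at most $B_k$ hyperplanes divide this cell into convex cells on which layer $k$ is affine as well.
Now use induction on $k$.
\end{proof}

The case $n=1$ is Theorem~\ref{thm:main}(a).

\subsection{Tightness of Bounds}

We begin with a single layer with a scalar input $x$.
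Assign each group, with all its neurons, to the \emph{left} or the \emph{right} side.
Choose \emph{knots} $x_1,\dots,x_N$, negative on the left and positive on the right, with $|x_v|$ strictly increasing in $v$ on each side.
Put $b_v(x)=1-x/x_v$.
For $w\ne u$ we then have
\begin{equation}\label{eq:signs}
b_w(x_u)<0\ \text{ if $w<u$ and $w$ is on the side of $u$},\qquad b_w(x_u)>0\ \text{ otherwise}.
\end{equation}
For $0<\theta<1<M$, consider the layer
\begin{equation}\label{eq:layer}
z_v=b_v-M\sum_{u\to v}\theta^{\,v-u}f_u,\qquad f_v=\sigma(z_v).
\end{equation}
The rescaled outputs $(M\theta)^{-v}f_v$ form a layer with $(1/M)$-geometric links and the same readouts.
We will fix $\theta$ and then allow every sufficiently large $M$, which covers every sufficiently small $\eta$.

The knots divide the line into $N+1$ open \emph{gaps}.
Of the two gaps adjacent to $x_u$, the \emph{inner} one has $b_u>0$ and the \emph{outer} one has $b_u<0$.
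Let $A_u$ be the set of heads that are smaller than $u$ and lie on the side opposite to $u$.
Given a readout $F=c_0+\sum_vc_vf_v$, define
\[
D(u,v)=c_0+\sum_{w\in A_u\cup T(v)}c_wb_w(x_u),\qquad 1\le u<v\le N+1 .
\]
These numbers do not depend on $\theta$ or $M$, and for $u<v\le N$ they satisfy
\begin{equation}\label{eq:D}
D(u,v)=D(u,\nu(v))+c_vb_v(x_u),\qquad b_v(x_u)>0 .
\end{equation}

\begin{lemma}[Every path is realized]\label{lem:window}
Fix the knots, the coefficients of $F$, a neuron $u$, and $\delta\in(0,\frac12)$.
\begin{enumerate}
\item[(i)] Let $I$ be a compact interval in a gap $J$ adjacent to $x_u$.
For each $\theta$ and all large $M$, the set of active neurons on $I$ is $A_u\cup T(u)$ if $J$ is inner, and $A_u\cup T(u+1)$ if $J$ is outer.
Moreover, $F$ agrees on $I$ with the affine function $F_J=c_0+\sum c_wb_w$, summed over this set.
In particular, $F_J(x_u)$ equals $D(u,\nu(u))$ if $J$ is inner, and $D(u,u+1)$ if $J$ is outer.
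\item[(ii)] Let $P$ be a path from $u$ to $v\ne u$.
For all small $\theta$ and all $M\ge M_0(\theta)$, there is a compact interval $I_P$ of positive length on which the active set is $A_u\cup P\cup T(\nu(v))$.
It shrinks to $x_u$ as $M\to\infty$.
The values of $F$ at its endpoints are
\begin{equation}\label{eq:sweep}
\tau D(u,v)+(1-\tau)D(u,\nu(v))+\mathcal O(\theta),\qquad \tau\in\{\delta,1-\delta\},
\end{equation}
with an implied constant independent of $\theta$ and $M$.
\item[(iii)] For fixed $u$, the active sets in (i) and (ii) are pairwise different.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on $I$ in (i), and on a small fixed compact neighborhood of $x_u$ in (ii).
There, each $b_w$ with $w\ne u$ is bounded away from zero and has the sign given by \eqref{eq:signs}.
We use two consequences of \eqref{eq:layer}.
First, $z_w\le b_w$.
Second, for fixed $\theta$ and large $M$, a neuron whose output exceeds a fixed positive constant makes all neurons that it feeds inactive.

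\emph{Neurons before $u$.}
Those on the side of $u$ have $b_w<0$ and are inactive.
The others make up whole groups, which we treat in increasing order.
The parents of a head are non-heads of earlier groups, so they are inactive by induction.
Hence the head has $f_w=b_w$, and it switches off the rest of its group.
Thus the active neurons before $u$ are those of $A_u$, each with $f_w=b_w$.
None of them feeds a neuron with index at least $u$.

\emph{Part (i).}
In the inner gap, $f_u=b_u>0$, which switches off the neurons strictly between $u$ and $\nu(u)$.
Then $\nu(u)$ has no active parent, so $f_{\nu(u)}=b_{\nu(u)}$, and the argument repeats along $T(u)$.
In the outer gap, $u$ is inactive and the same argument starts at $u+1$.
The values $F_J(x_u)$ follow from $b_u(x_u)=0$.

\emph{Part (ii).}
Write $P=(v_1,\dots,v_m)$ and let $\tau\in[\delta,1-\delta]$.
We look for a point $x=x_u(1-y_1/M)$ at which $v_i$ has the output
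\[
\varphi_i=y_i/M\quad(i<m),\qquad \varphi_m=\tau b_v(x_u).
\]
Note that $b_u(x)=\varphi_1$.
On $y_1,\dots,y_{m-1}$ we impose the linear equations
\begin{equation}\label{eq:system}
\sum_{j<i,\ v_j\to v_i}\theta^{\,v_i-v_j}y_j=b_{v_i}(x)-\varphi_i,\qquad 2\le i\le m .
\end{equation}
Change the unknowns to $s_i=\theta^{\,v_i-v_{i-1}}y_{i-1}$, $2\le i\le m$.
As $M\to\infty$ with $\theta$ fixed, the coefficients of \eqref{eq:system} converge to those of
\[
s_i+\sum_{2\le j<i,\ v_{j-1}\to v_i}\theta^{\,v_i-v_j}s_j=
\begin{cases}b_{v_i}(x_u),&i<m,\\(1-\tau)b_v(x_u),&i=m.\end{cases}
\]
The matrix of this system is the identity plus $\mathcal O(\theta)$, and its right-hand sides lie between two positive constants.
So for small $\theta$ and $M\ge M_0(\theta)$, the system \eqref{eq:system} has a unique solution, and
\[
C_1\le s_i\le C_2
\]
with constants $C_1,C_2>0$ independent of $\theta$, $M$, and $\tau$.
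The resulting point $x=x(\tau)$ is affine in $\tau$ and tends to $x_u$ uniformly as $M\to\infty$.

We now evaluate \eqref{eq:layer} at $x(\tau)$, taking the neurons $w\ge u$ in increasing order.
\begin{itemize}
\item Let $w=v_i$. By induction, the active neurons in $[u,w)$ are $v_1,\dots,v_{i-1}$, with outputs $\varphi_1,\dots,\varphi_{i-1}$. So $z_w=\varphi_i>0$, by \eqref{eq:system} if $i\ge2$ and by the choice of $x$ if $i=1$.
\item Let $v_{i-1}<w<v_i$. Then $v_{i-1}\to w$ by \eqref{eq:nu}. Hence $z_w\le b_w(x)-\theta^{\,w-v_i}s_i\le b_w(x)-C_1/\theta<0$ for small $\theta$.
\item Let $w>v$. Together, $v_1,\dots,v_{m-1}$ subtract at most $\sum_{j=2}^m\theta^{\,w-v_j}s_j=\mathcal O(\theta)$ from $z_w$. Since $f_v\ge\delta b_v(x_u)$, the neurons strictly between $v$ and $\nu(v)$ are inactive. As in (i), the active neurons after $v$ are therefore those of $T(\nu(v))$, and they have $f_w=b_w(x)+\mathcal O(\theta)$.
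\end{itemize}
Let $I_P=\{x(\tau):\delta\le\tau\le1-\delta\}$.
It has positive length because $f_v(x(\tau))=\tau b_v(x_u)$.
After increasing $M_0(\theta)$, the quantities $|x-x_u|$ and $\varphi_1,\dots,\varphi_{m-1}$ are at most $\theta$.
Then $F(x(\tau))=D(u,\nu(v))+\tau c_vb_v(x_u)+\mathcal O(\theta)$, which is \eqref{eq:sweep} by \eqref{eq:D}.

\emph{Part (iii).}
Only the set for the outer gap omits $u$.
For each other set, list its elements from $u$ onward.
The longest initial segment that is a path is $(u)$ for the inner gap and $P$ for $I_P$, since no $v$ feeds $\nu(v)$.
\end{proof}

Choose one compact interval of positive length in each of the $N+1$ gaps, and add the $B-N$ intervals $I_P$.
For small $\theta$ and large $M$, these $B+1$ \emph{test intervals} are pairwise disjoint, and consecutive ones have different active sets.
Indeed, the $I_P$ with first neuron $u$ lie between the intervals chosen in the two gaps at $x_u$, and part (iii) applies.

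\begin{proposition}[A layer with $B+1$ pieces]\label{prop:last}
For every shape and all small $\eta$, some layer with $\eta$-geometric links has a readout with $B+1$ pieces.
If $\alpha\ge2$, both unbounded pieces can be given nonzero slope.
\end{proposition}

\begin{proof}
Put $G_2$ on the left, if it exists, and all other groups on the right.
For two consecutive test intervals, some $f_v$ is affine and positive on one and vanishes on the other.
So it has a breakpoint in the closed interval between them.
This gives $B$ distinct points, each a breakpoint of some $f_v$.
If $\alpha\ge2$, then also $f_1=b_1$ near $-\infty$ and $f_{a_2}=b_{a_2}$ near $+\infty$.
The slope jumps of $F$ at the $B$ points, and for $\alpha\ge2$ its two end slopes, are thus nonzero linear forms in $(c_1,\dots,c_N)$.
Choose coefficients at which none of them vanishes.
By Theorem~\ref{thm:upper}, there are no further breakpoints.
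\end{proof}

\begin{proposition}[A layer that crosses zero on every piece]\label{prop:zigzag}
For every shape and all small $\eta$, some layer with $\eta$-geometric links has a readout with $B$ sign changes.
If $\alpha\ge3$, then $B+1$ sign changes are possible.
\end{proposition}

\begin{proof}
Define signs by $\epsilon_{N+1}=(-1)^{\alpha+1}$ and $\epsilon_v=-\epsilon_{\nu(v)}$, so that $\epsilon_{a_j}=(-1)^j$.
We will choose the knots and coefficients so that
\begin{equation}\label{eq:S}
\epsilon_vD(u,v)>0\qquad\text{for all }1\le u<v\le N+1 .
\end{equation}
Suppose that this holds.
Then $D(u,v)$ and $D(u,\nu(v))$ have opposite signs for $u<v\le N$.
Take $\delta$ small, then $\theta$ small, then $M$ large.
By \eqref{eq:sweep}, $F$ changes sign on each of the $B-N$ intervals $I_P$.
Each gap $J$ in which $F_J$ changes sign gives one more, because its test interval can be chosen beforehand to contain that sign change.
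By Lemma~\ref{lem:window}(i) and \eqref{eq:S},
\begin{equation}\label{eq:gap}
\operatorname{sign}F_J(x_u)=
\begin{cases}-\epsilon_u,&J\text{ the inner gap of }x_u,\\ \epsilon_{u+1},&J\text{ the outer gap of }x_u.\end{cases}
\end{equation}
In particular, $F_J$ changes sign whenever $J$ lies between knots $x_u$ and $x_{u+1}$ on the same side.

\emph{Arbitrary $\alpha$.}
Put all groups on the right, so that every $A_u$ is empty, and let $c_0=\epsilon_{N+1}$.
For $v=N,\dots,2$ in turn, take $\epsilon_vc_v$ so large that \eqref{eq:S} holds for all $u<v$.
This is possible by \eqref{eq:D}.
The $N-1$ bounded gaps now have sign changes.
The coefficient $c_1$ occurs in no $D(u,v)$.
Take it to have sign $\epsilon_1$ and large modulus.
For $J=(-\infty,x_1)$, the function $F_J$ then has sign $\epsilon_1$ at $0$ and $-\epsilon_1$ at $x_1$.
The total is $(B-N)+N=B$.

\emph{The case $\alpha\ge3$.}
Put $G_2$ and $G_3$ on the left and the other groups on the right.
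Let $R$ be large, $\kappa=(-1)^\alpha R^{-\alpha-1}$, and $c_0=10(-1)^{\alpha+1}$.
For the heads, choose
\[
\begin{array}{c|cccc}
j&1&2&3&4\le j\le\alpha\\\hline
x_{a_j}&5&-1&-4&R^j\\
c_{a_j}b_{a_j}(x)&x-5&(2+\kappa)(x+1)&-2(x+4)&20(-1)^j(1-x/R^j).
\end{array}
\]
The set $A_{a_i}$ is empty for $i=1$, equals $\{a_1\}$ for $i=2,3$, and equals $\{a_2,a_3\}$ for $i\ge4$.
Also, $c_0+\sum_{l=j}^{\alpha}c_{a_l}=10(-1)^j$ for $4\le j\le\alpha+1$.
Hence, as $R\to\infty$,
\begin{gather*}
D(a_1,a_2)\to4,\qquad D(a_1,a_3)\to-8,\qquad D(a_2,a_3)\to-2,\\
D(a_i,a_j)\to10(-1)^j-d_i\qquad(i<j,\ 4\le j\le\alpha+1),
\end{gather*}
where $d_1=0$, $d_3=9$, and $d_i=6$ otherwise.
Each limit has sign $(-1)^j$.
Fix $R$ so large that every $D(a_i,a_j)$ has this sign.

Place the remaining knots of $G_i$ just beyond $x_{a_i}$, in the required order.
For $u\in G_i$ we have $A_u=A_{a_i}$.
So if these knots are close enough to $x_{a_i}$, then \eqref{eq:S} holds whenever $v$ is a head or $v=N+1$.
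Next treat the non-heads $v$ in decreasing order, taking $\epsilon_vc_v$ large as before.
Such a $c_v$ occurs in $D(u,v')$ only if $v'$ is a non-head with $v'\le v$, so no established inequality is affected.
This proves \eqref{eq:S}.

It remains to examine the gaps not covered by the observation after \eqref{eq:gap}.
\begin{itemize}
\item The gap $(x_{a_2},x_{a_1})$ is inner at both ends. The signs there are $-\epsilon_{a_2}=-1$ and $-\epsilon_{a_1}=1$.
\item If $\alpha\ge4$, the gap $(x_{a_2-1},x_{a_4})$ has end signs $\epsilon_{a_2}=1$ and $-\epsilon_{a_4}=-1$.
\item The leftmost gap is the outer gap of $x_{a_4-1}$, with active set $\{a_1\}\cup T(a_4)$. Here $F_J$ is positive at the knot, and its slope $1+\mathcal O(R^{-4})$ is positive for large $R$. So $F_J$ is negative near $-\infty$.
\item The rightmost gap is the outer gap of $x_N$ if $\alpha\ge4$, and of $x_{a_2-1}$ if $\alpha=3$. In both cases the active set is $\{a_2,a_3\}$, and the sign at the knot is $(-1)^{\alpha+1}$. The slope is $\kappa$, which has the opposite sign.
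\end{itemize}
All $N+1$ gaps have a sign change, and the total is $B+1$.
\end{proof}

We combine the layers by the usual folding argument \cite{montufar14,chen}.

\begin{lemma}[Composition]\label{lem:compose}
Let $\Phi$ and $\psi$ be PWL functions, and let $\Phi$ have $s\ge1$ sign changes.
\begin{enumerate}
\item[(i)] $\Phi$ has at least $s$ pieces. If it has exactly $s$, then it is nonzero at its breakpoints, and each piece has nonzero slope and an interior zero.
\item[(ii)] If $\psi$ has $s'$ sign changes, then $\psi(\rho\Phi)$ has $ss'$ sign changes for all large $\rho$.
\item[(iii)] Suppose that $\Phi$ has exactly $s$ pieces, and that $\psi$ has $s'$ pieces and nonzero end slopes. Then $\psi(\rho\Phi)$ has $ss'$ pieces for all large $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_s$ witness the sign changes, and pick zeros $\zeta_i\in(t_{i-1},t_i)$.
The maximum of $|\Phi|$ on $[\zeta_i,\zeta_{i+1}]$ is positive and is attained at a breakpoint.
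This gives $s-1$ breakpoints with nonzero values, interlacing the $\zeta_i$, and (i) follows.

For large $\rho$, the values of $\rho\Phi$ at $t_{i-1}$ and $t_i$ lie on opposite sides of all $s'+1$ witnesses for $\psi$.
The intermediate value theorem gives $s'$ sign changes in each $[t_{i-1},t_i]$, which proves (ii).

In (iii), for large $\rho$, the interior of each piece of $\Phi$ contains one preimage of every breakpoint of $\psi$.
Each breakpoint of $\Phi$ is sent into the interior of an unbounded piece of $\psi$, so it remains a breakpoint.
There are $s(s'-1)+(s-1)=ss'-1$ breakpoints in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
A scaled readout of one layer can serve as the scalar input of the next, without any change to the links.
Part (c) thus follows from Proposition~\ref{prop:zigzag} and Lemma~\ref{lem:compose}(i,ii).
For $K=1$, part (b) is Proposition~\ref{prop:last}.
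For $K\ge2$, Proposition~\ref{prop:zigzag} and Lemma~\ref{lem:compose}(ii) give a readout $\Phi$ of layer $K-1$ with $\prod_{k<K}(B_k+1)$ sign changes.
By part (a) and Lemma~\ref{lem:compose}(i), it has exactly that many pieces.
Take $\psi$ from Proposition~\ref{prop:last} and apply Lemma~\ref{lem:compose}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Suppose that a head-to-tail network with $K\ge2$ attains the bound.
Let $\mathcal I_0=\{\mathbb R\}$, and obtain $\mathcal I_k$ by cutting the open intervals of $\mathcal I_{k-1}$ at the breakpoints of the neurons of layer $k$.
By Lemma~\ref{lem:trace}, each interval receives at most $B_k$ cuts.
Since the bound is attained, each receives exactly $B_k$, and every cut is a breakpoint of the output.

Fix $I\in\mathcal I_{k-1}$, and extend the $g_v$ of layer $k$ affinely from $I$ to $\mathbb R$.
The $B_k$ functions $\ell_P$ must be nonconstant with distinct zeros $\xi_P$, and these are the cuts of $I$.
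Let $v$ be the first neuron with a breakpoint at $\xi_P$.
Then $z_v$ is affine near $\xi_P$ and crosses zero there.
By Lemma~\ref{lem:trace}(i) and distinctness, $P$ ends at $v$.
Conversely, by the same lemma, every zero of a $z_v$ is some $\xi_P$ with $P$ ending at $v$.
So for a neuron on floor $h$, the function $z_v$ has exactly $h$ zeros on $\mathbb R$.
All are crossings, and all lie in $I$.

Now $z_v\le g_v$, and $g_v$ is nonconstant, so $z_v$ is negative near one end of $\mathbb R$.
By parity, a neuron on an even floor has $z_v<0$ at both ends.
A neuron on an odd floor has $z_v>0$ at one end and $z_v<0$ at the other.
There are $\alpha_k$ neurons on odd floors.

Let $k<K$.
Each of the two outermost subintervals of $I$ must carry an active neuron, since otherwise layer $k+1$ is constant there and makes no cut.
Hence $\alpha_k\ge2$.
Suppose that $\alpha_k=2$, so that exactly one neuron is active at each end.
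The pre-activation of the first neuron of layer $k+1$ is a readout $F=c_0+\sum_vc_vf_v$.
By the above, applied to layer $k+1$, it crosses zero exactly once inside each of the $B_k+1$ subintervals of $I$.
At either end, $F=c_0+c_vf_v$, where $f_v$ is positive and its extension grows without bound.
A crossing there forces $c_0c_v<0$.
So the extension of $F$ has the same sign at $\pm\infty$, and $B_k+1$ is even.
But $\alpha_k=2$ means $(W_k,H_k)\in\{(1,3),(1,4),(2,1),(2,2)\}$, where $B_k+1$ equals $7,11,3,7$.
Therefore $\alpha_k\ge3$.

Finally, suppose that $\alpha_K=1$.
Since $B_1\ge\alpha_1\ge3$, some $I\in\mathcal I_{K-1}$ is bounded.
At one of its endpoints, all $z_v$ of layer $K$ are strictly negative.
The output is then constant near this cut, a contradiction.
\end{proof}

\noindent\textbf{Remark 1.}
Proposition~10 of \cite{fan} states that $(3W+1)^2$ pieces are attained for $H=K=2$ and even $W\ge2$, using a construction that starts from three columns.
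By Theorem~\ref{thm:main}, head-to-tail networks attain this number exactly when $W\ge3$.

\medskip
Long links do not help unless their weights are suitable.
The next result covers the second topology described in \cite{fan}.

\begin{proposition}[Equal weights give linear growth]\label{prop:equal}
Suppose that each neuron is fed by all lower neurons of its column with weight $-1$.
Then there are at most $\prod_k((2H_k-1)W_k+1)$ pieces.
This number is attained if all $W_k\ge3$.
\end{proposition}

\begin{proof}
In one column, let $S_h=f_1+\dots+f_h$ and $S_0=0$.
Then $S_h=S_{h-1}+\sigma(g_h-S_{h-1})=\max(S_{h-1},g_h)$.
On an interval where the $g_h$ are affine, every $S_h$ is convex, so $\{g_h>S_{h-1}\}$ is an interval.
The first floor thus adds at most one breakpoint, and each later floor at most two.
The upper bound follows layer by layer.

For tightness, it suffices by Lemma~\ref{lem:compose}(i,ii) to obtain $(2H-1)W+1$ sign changes from one layer.
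Proposition~\ref{prop:zigzag} with height one gives a readout $F$ of the first floor with $W+1$ sign changes.
By Lemma~\ref{lem:compose}(i), it is nonzero at the $W$ knots.
We treat the columns separately, within disjoint neighborhoods of their knots.
Suppose that $S_{h-1}$ has a breakpoint $\xi$ with $F(\xi)\ne0$.
Let $g_h$ pass slightly above $(\xi,S_{h-1}(\xi))$, with slope strictly between the two one-sided slopes.
Then $f_h$ is a hat function whose support is so small that $F$ has no zero on it.
Adding a suitable multiple of $f_h$ to $F$ reverses the sign at $\xi$ and creates two more sign changes.
The ends of the support are breakpoints of $S_h$ at which $F\ne0$, so the step can be repeated on each floor.
\end{proof}

\begin{proposition}[Multivariate inputs]\label{prop:multi}
Consider $\mathbb R^n\to\mathbb R$ networks with the shapes of Theorem~\ref{thm:main} and all $W_k\ge n$.
The maximum number of linear regions lies between $\prod_k(B_k/(2n))^n$ and $\prod_k(eB_k/n)^n$.
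This holds both for arbitrary links and for $\eta$-geometric links with small $\eta$.
\end{proposition}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\sum_{j\le n}\binom Bj\le(eB/n)^n$ for $B\ge n$.
For the lower bound, apply Theorem~\ref{thm:main}(c) with widths $\lfloor W_k/n\rfloor\ge W_k/(2n)$.
It gives a univariate $\Phi$ with at least $\prod_kB_k/(2n)$ pieces.
Run one copy on each input coordinate and add the outputs.
The linear regions of the sum are the interiors of the products of $n$ pieces of $\Phi$.
\end{proof}

\section{The Link Range Limits the Approximation Rate}

We now turn the piece count into a statement about approximation error.
The test case is the squaring function, on which the polynomial approximations of \cite{fan,li} are built.

\begin{theorem}[Rate of head-to-tail networks]\label{thm:approx}
Let $H\ge3$, and let $E$ be the infimum of the uniform error on $[0,1]$ with which head-to-tail networks of width $W$, depth $K$, and height $H$ approximate $x^2$.
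Then
\[
\frac18\left(\frac{WH(H+1)}2+1\right)^{-2K}\le E\le\frac18\left(\frac{WH^2}9\right)^{-2K}.
\]
\end{theorem}

\noindent\textbf{Step 1. Lower bound.}
The following argument is standard \cite{yarotsky,safran}.
With Theorem~\ref{thm:main}(a), it gives the first inequality.

\begin{lemma}\label{lem:lower}
For every non-affine $\phi\in C^2([0,1]^n)$, there is $c_\phi>0$ with the following property.
Every network with the shapes of Theorem~\ref{thm:main} has uniform error at least $c_\phi\prod_k(B_k+1)^{-2}$ on $\phi$.
For $\phi(x)=x^2$, one can take $c_\phi=1/8$.
\end{lemma}

\begin{proof}
Choose a segment, parametrized by $[0,1]$, along which $|\phi''|\ge\mu>0$.
By Theorem~\ref{thm:main}(a), the network is affine on a subinterval $[t,t+d]$ with $d\ge\prod_k(B_k+1)^{-1}$.
We have $|\phi(t)-2\phi(t+d/2)+\phi(t+d)|\ge\mu d^2/4$, while this second difference vanishes for the network.
So the error is at least $\mu d^2/16$ at one of the three points.
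\end{proof}

\noindent\textbf{Step 2. Two sawtooth stages in one layer.}
Let $\Lambda_m(t)=\operatorname{dist}(mt,2\mathbb Z)$ be the sawtooth with $m$ pieces on $[0,1]$.
Put $m=\lfloor H/2\rfloor$, $l=H-m-1$, and $m'=Wl+1$.

\begin{lemma}\label{lem:two}
Let the inputs be $t\in[0,1]$ and a bounded variable $y$, and put $s=\Lambda_m(t)$.
There is a head-to-tail layer of width $W$ and height $H$ whose readouts include $y$, all PWL functions of $t$ with breakpoints in $\frac1m\mathbb Z$, and all PWL functions of $s$ with breakpoints in $\frac1{m'}\mathbb Z$.
\end{lemma}

\begin{proof}
Given affine functions $L_0,\dots,L_{H-1}$ of $t$, define the max-min string \cite{hanin}
\[
U_0=L_0,\qquad U_h=\min(U_{h-1},L_h)\ \ (h\text{ odd}),\qquad U_h=\max(U_{h-1},L_h)\ \ (h\text{ even}).
\]
The functions $f_h=(-1)^h(U_h-L_h)$ satisfy $f_0=0$ and $f_h=\sigma\big((-1)^h(L_{h-1}-L_h)-f_{h-1}\big)$.
So one column computes them.

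In every column, for $h<m$, let $L_h=mt-h$ if $h$ is even and $L_h=h+1-mt$ if $h$ is odd.
By induction, $U_h$ equals $\Lambda_m$ on $[0,h/m]$ and $L_h$ on $[h/m,1]$.
In particular, $U_{m-1}=s$.
Let $L_m=1$ if $m$ is odd and $L_m=0$ if $m$ is even, so that $U_m=s$ as well.
From $f_m$ we read off $s$, and from $f_{m-1}$ we then read off $L_{m-1}$ and hence $t$.
It follows that every $U_h$ is a readout.
So are $U_h-U_{h-1}=\pm2\sigma(mt-h)$ for $1\le h<m$.
With $1$ and $t$, these span the required functions of $t$.

Distribute the $Wl$ numbers $1/m',\dots,(m'-1)/m'$ among the columns, $l$ to each.
For $m<h\le m+l$, let $L_h$ be the column's largest unused number if $h$ is odd, and its smallest unused number if $h$ is even.
Each such $U_h$ is $s$ clipped to an interval $[a,b]$, that is, $a+\sigma(s-a)-\sigma(s-b)$.
Starting from $[0,1]$, each floor moves one endpoint to $L_h$.
Successive differences show that every $\sigma(s-j/m')$ is a readout.
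With $1$ and $s$, these span the required functions of $s$.

On the last floor, take $f_H=\sigma(y+C-f_{H-1})$, with $C$ so large that the neuron is always active.
Then $y=f_H+f_{H-1}-C$.
\end{proof}

\noindent\textbf{Step 3. Approximation of the square.}
We use the telescoping identity of \cite{yarotsky,lu}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approx}]
Let $q(t)=t(1-t)$, and let $q_m$ be its PWL interpolant on $\frac1m\mathbb Z$.
On $[j/m,(j+1)/m]$ we have $q(t)-q_m(t)=m^{-2}q(mt-j)$.
Since $q(t)=q(1-t)$, this gives $q=q_m+m^{-2}q\circ\Lambda_m$.
Put $Q=mm'$ and $t_0=y_0=x$.
With $s_k=\Lambda_m(t_k)$, define
\[
t_{k+1}=\Lambda_{m'}(s_k),\qquad
y_{k+1}=y_k-Q^{-2k}\big(q_m(t_k)+m^{-2}q_{m'}(s_k)\big).
\]
By Lemma~\ref{lem:two}, each step takes one layer.
Applying the identity twice per step gives $x^2=y_k-Q^{-2k}q(t_k)$ for all $k$.
As $0\le q\le\frac14$ on $[0,1]$, the output $y_K-\frac18Q^{-2K}$ has error at most $\frac18Q^{-2K}$.
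Finally, $Q\ge W\lfloor H/2\rfloor\lfloor(H-1)/2\rfloor\ge WH^2/9$ for $H\ge3$.
\end{proof}

\noindent\textbf{Remark 2.}
Fix $r$ and $K$, and let the width be polynomial in $H$.
Since $\beta_r(H)$ is exponentially smaller than $2^H$, Lemma~\ref{lem:lower} rules out the error $\mathcal O(2^{-2HK})$ for every non-affine $C^2$ target.
The squaring networks of \cite{fan,li} therefore need links of unbounded range.
Their rate cannot be obtained by head-to-tail linking.

\section{Conclusion}

We have shown that the number of pieces of a 3D network is governed by the directed paths inside its layers.
For links of any range, each layer multiplies the count by at most one plus its number of paths.
Fixed link weights attain the product whenever each layer has at least three groups.
For head-to-tail links, this replaces an exponential upper bound by an exact quadratic formula and gives the approximation rate for squaring.
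The extremal networks use widely separated scales, and we make no claim that training finds them.
Three problems remain open: the exact count for the small shapes not covered by Theorem~\ref{thm:main}(b), the exact count for several inputs, and the sharp approximation rate for fixed $r\ge2$.

\end{document}
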